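\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{\mathbb{H}}
\DeclareMathOperator{\Div}{\mathbb{D}}
\DeclareMathOperator{\MI}{\mathbb{I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Rps}{R_{\mathsf{ps}}}
\newcommand{\Rnest}{R_{\mathsf{nest}}}
\newcommand{\Csyn}{C_{\mathsf{syn}}}
\newcommand{\etaX}{\eta_{\mathsf{in}}}
\newcommand{\etaN}{\eta_{\mathsf{err}}}
\newcommand{\tP}{\tilde{P}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Improved Achievable Rates and a Converse for Probabilistic Shaping with Linear Codes}
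\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layered probabilistic shaping (PS), a shaped subset of a linear code is transmitted and a fixed metric is maximized over the whole code. For memoryless channels with finite input alphabet, an achievable rate is derived that contains B\"ocherer's rate as a special case and needs no change of the decoding rule. It is strictly larger, for instance, for bit-metric decoding of Gray-labeled amplitude shift keying with four or more points, all in use, at high signal-to-noise ratio. A converse is proved for all cosets of all linear codes under syndrome decoding. It allows the errors to depend on the input and is tight under an explicit single-letter condition. The bounds determine the capacity of linear layered PS for hard-decision decoding of binary-input channels with crossover probabilities at most $0.05$ and optimized input, and for likelihood decoding of binary-input symmetric channels with any input distribution.
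\end{abstract}

\section{Introduction}

Probabilistic shaping (PS) lets a transmitter use a non-uniform input distribution. In layered PS, of which probabilistic amplitude shaping (PAS) \cite{pas} and parity shaping \cite{llps} are instances, only suitably distributed words of a forward error correction (FEC) code are sent. The decoder ignores this selection and maximizes a metric $q$ over the entire code, so that a decoder for a linear code can be used.

B\"ocherer \cite{bocherer} showed that layered PS achieves
\begin{align}
\Rps=\sup_{s>0}\Bigl[\Ent(X)-\E[-\log Q_s(X|Y)]\Bigr]^+,\qquad
Q_s(a|y)=\frac{q(a,y)^s}{\sum_{b}q(b,y)^s}.\label{eq:rps}
\end{align}
Other random coding analyses of PAS are given in \cite{amjad,gultekin}. Merhav and B\"ocherer \cite{merhav} found the exact error exponent of layered PS for uniformly drawn linear codes on discrete memoryless channels, and they showed that a well chosen metric removes the loss against constant composition codes. For a given metric, their exponent vanishes above \eqref{eq:rps}. To our knowledge, \eqref{eq:rps} is the best general rate known for a given metric and a linear FEC code. This leaves open whether other linear codes do better, and how much better they can do.

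In this work, we address both questions. First, we show that $Q_s$ in \eqref{eq:rps} can be replaced by any member of a larger family of \emph{nested posteriors} of the same metric (Proposition~\ref{prop:ach}), and we give a criterion for a strict gain (Proposition~\ref{prop:gain}). In particular, binary linear codes with the standard bit-metric exceed the bit-metric decoding (BMD) rate of Gray-labeled $2^m$-ary amplitude shift keying (ASK), for every $m\geq2$ and every input distribution of full support, once the signal-to-noise ratio (SNR) is high enough.

Second, we prove a converse for every linear code, every coset, every shaping set and every syndrome decoder (Proposition~\ref{prop:conv}). The shaping set may be tailored to the code, and on an asymmetric channel it then also shapes the errors. Under a single-letter condition, we show that the highest rate is nevertheless $\Ent(X)-\Ent(N|Z)$, where $N$ is the hard-decision error and $Z$ is the reliability passed to the decoder. This yields exact capacities in several cases, some equal to \eqref{eq:rps} and some larger. We do not determine the capacity for an arbitrary metric.

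Both parts build on earlier ideas. In classical mismatched decoding, where the code may be non-linear and all its words are sent, structured ensembles are known to beat unstructured ones. This was shown by Lapidoth \cite{lapidoth} with multiple-access coding, and by Somekh-Baruch \cite{somekh} and Scarlett, Martinez and Guill\'en i F\`abregas \cite{multiuser} with superposition coding; see \cite{monograph} for a survey. Our ensemble is a linear counterpart of superposition coding, related to multilevel codes \cite{imai}. The converse compares both the shaping and the noise with erasures. This method is due to Samorodnitsky \cite{sam16,sam20}. It was applied to weight distributions in \cite{hss,kougang} and extended to larger alphabets in \cite{aho}. We prove the versions that we need; the additional step is the treatment of errors that depend on a shaped input.

Notation is fixed in Section~\ref{sec:prelim} and the transceiver in Section~\ref{sec:setup}. Section~\ref{sec:results} contains the main results. Examples of rate gains follow in Section~\ref{sec:design}, examples of capacities in Section~\ref{sec:capacity}, and the proofs in Section~\ref{sec:proofs}.

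\section{Preliminaries}
\label{sec:prelim}

\subsection{Words and Types}
The input alphabet $\X$ is a vector space over a finite field $\F$ with $M=|\X|\geq2$ elements. The main example is the set $\F_2^m$ of binary labels. The set $\cT^n_\delta(P)$ consists of the words in $\X^n$ in which each letter $a$ has relative frequency between $(1-\delta)P(a)$ and $(1+\delta)P(a)$. For $A\subseteq\{1,\dotsc,n\}$, we obtain $x_A$ from $x^n$ by setting the entries outside $A$ to zero, and $\X^A$ is the space of all such words. We write $A\sim t$ for a random set that contains each index independently with probability $t$.

\subsection{Information Measures}
We write $\log$ for the binary logarithm, and $\Ent$, $\Div$, $\MI$ for entropy, divergence and mutual information. The binary entropy function is $h$, and $[t]^+=\max\{t,0\}$. For $0<\alpha<1$, the R\'enyi entropy of a distribution $\mu$ is
\begin{align}
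\Ent_\alpha(\mu)=\frac{1}{1-\alpha}\log\sum_a\mu(a)^\alpha .
\end{align}
Let $K=\alpha/(1-\alpha)$. For distributions $\mu\ll\nu$ and bounded $f$, Jensen's inequality gives
\begin{align}
\Ent(\mu)-K\Div(\mu\Vert\nu)&=\frac{1}{1-\alpha}\E_\mu\left[\log\frac{\nu^\alpha}{\mu}\right]\leq\Ent_\alpha(\nu),\label{eq:var1}\\
\E_\mu[f]-K\Div(\mu\Vert\nu)&\leq K\log\E_\nu\bigl[2^{f/K}\bigr],\label{eq:var2}
\end{align}
where the alphabet is finite in \eqref{eq:var1} and arbitrary in \eqref{eq:var2}. Convolution on $\X$ is denoted by $*$.

\section{Linear Layered Probabilistic Shaping}
\label{sec:setup}

The transceiver has the following parts.
\begin{itemize}
\item \emph{Channel:} The channel is memoryless with input alphabet $\X$. Its output may be discrete or continuous.
\item \emph{FEC code:} The code $\cC$ is a coset of an $\F$-linear subspace $\cC_0\subseteq\X^n$. The quotient map $\pi\colon\X^n\to\X^n/\cC_0$ assigns to a word its \emph{syndrome}.
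\item \emph{Encoding:} The input $X^n$ is uniform on a non-empty \emph{shaping set} $\cS\subseteq\cC$. The transmission rate is $\frac1n\log|\cS|$.
\item \emph{Decoding:} Given a non-negative metric $q$, the decoder outputs a word $c^n\in\cC$ that maximizes $q^n(c^n,y^n)=\prod_iq(c_i,y_i)$. Ties are broken uniformly at random. The probability that this word differs from $X^n$ is $P_e$.
\item \emph{Capacity:} A rate $R$ is achievable for $P_X$ if there is a sequence of such schemes with $\cS\subseteq\cT^n_{\delta_n}(P_X)$, $\delta_n\to0$, $P_e\to0$ and $\liminf\frac1n\log|\cS|\geq R$. The supremum of the achievable rates is $C(P_X,q)$.
\end{itemize}
We assume throughout that $q(X,Y)>0$ almost surely when $X\sim P_X$. Without this, \eqref{eq:rps} is zero.

\begin{remark}
Linearity is what separates this problem from classical mismatched decoding: if $\cC$ were arbitrary, one would take $\cC=\cS$. The proof of \eqref{eq:rps} in \cite{bocherer} uses independent uniform code words, and it is noted there that random linear codes give the same rate. Cosets of linear codes are also the model of \cite{merhav}. As in these works, we do not consider complexity.
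\end{remark}

For the converse, we admit more decoders. Suppose the receiver reduces each output to a hard decision $\omega(y)\in\X$ and a reliability $\zeta(y)$, and suppose the metric has the form
\begin{align}
q(a,y)=\kappa(y)\,g\bigl(\omega(y)-a,\zeta(y)\bigr),\qquad\kappa(y)>0.\label{eq:factor}
\end{align}
For hard-decision decoding, $\zeta$ is constant. For a binary input, $\omega$ and $\zeta$ can be taken from the sign and the magnitude of $\ln[q(0,y)/q(1,y)]$. We define
\begin{align}
N=\omega(Y)-X,\qquad Z=\zeta(Y).
\end{align}
Since $\pi$ is constant on $\cC$, the receiver knows $\pi N^n$. A \emph{syndrome decoder} is any, possibly randomized, estimator of $N^n$ from $(\pi N^n,Z^n)$. We write $\Csyn(P_X)$ for the capacity when all syndrome decoders are allowed. The metric decoder is one of them, because it maximizes $\prod_ig(e_i,Z_i)$ over $e^n\in N^n+\cC_0$. Hence $C(P_X,q)\leq\Csyn(P_X)$.

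\section{Main Results}
\label{sec:results}

\subsection{Achievable Transmission Rate}

Choose subspaces and exponents
\begin{align}
\{0\}=V_0\subseteq V_1\subseteq\dotsb\subseteq V_L\subseteq\X,\qquad s_1\geq s_2\geq\dotsb\geq s_L>0.
\end{align}
Starting from $q_0=q$, define
\begin{align}
q_\ell(a,y)=\Biggl(\sum_{b\in V_\ell/V_{\ell-1}}q_{\ell-1}(a+b,y)^{s_\ell}\Biggr)^{1/s_\ell},\label{eq:recursion}
\end{align}
where $b$ runs over coset representatives. By induction, $q_\ell(a,y)$ depends on $a$ only through $a+V_\ell$. The corresponding \emph{nested posterior} of $q$ is
\begin{align}
Q(a|y)=\prod_{\ell=1}^L\left(\frac{q_{\ell-1}(a,y)}{q_\ell(a,y)}\right)^{s_\ell}\label{eq:nested}
\end{align}
if $q(a,y)>0$, and zero otherwise. The $\ell$th factor is a distribution on the cosets of $V_{\ell-1}$ inside $a+V_\ell$. Distributions of this form are known in econometrics as nested logit models \cite{mcfadden}. We call $Q$ \emph{admissible} for $P_X$ if $\supp P_X$ lies in one coset of $V_L$. This always holds for $V_L=\X$.

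\begin{proposition}\label{prop:ach}
For every nested posterior $Q$ of $q$ that is admissible for $P_X$,
\begin{align}
C(P_X,q)\geq R(P_X,Q):=\Bigl[\Ent(X)-\E[-\log Q(X|Y)]\Bigr]^+,\label{eq:ach}
\end{align}
and the shaping set can be taken to consist of all code words of one type. More generally,
\begin{align}
C(P_X,q)\geq\Rnest:=\sup\sum_tw_tR(P_t,Q^{(t)}),\label{eq:rnest}
\end{align}
where the supremum is over finite mixtures $P_X=\sum_tw_tP_t$ and nested posteriors $Q^{(t)}$ of $q$ admissible for $P_t$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof ach}.
\end{proof}

Following \cite{bocherer}, we call $\E[-\log Q(X|Y)]$ the \emph{uncertainty} of $Q$. Three special cases are useful.
\begin{itemize}
\item \emph{One level:} For $L=1$ and $V_1=\X$, we get $Q=Q_{s_1}$. Therefore $\Rnest\geq\Rps$.
\item \emph{Bit-metrics:} Let $q(a,y)=\prod_jq^{(j)}(a_j,y)$ on $\F_2^m$, and let $V_\ell$ be spanned by the first $\ell$ unit vectors. Then
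\begin{align}
Q(a|y)=\prod_{j=1}^m\frac{q^{(j)}(a_j,y)^{s_j}}{q^{(j)}(0,y)^{s_j}+q^{(j)}(1,y)^{s_j}}.\label{eq:product}
\end{align}
The bit-levels can be reordered, so any positive $s_1,\dotsc,s_m$ are allowed. This is the shaped version of Lapidoth's gain on parallel channels \cite{lapidoth}.
\item \emph{Blocks:} The proposition applies to $k$ channel uses, with alphabet $\X^k$ and the product metric. Dividing the resulting rate by $k$ gives a lower bound on $C(P_X,q)$.
\end{itemize}
The receiver never evaluates $Q$. The subspaces and exponents only determine the parity checks of the code.

\subsection{A Criterion for a Strict Gain}

For a subspace $V\subseteq\X$, let $\bar Q_s(\cdot|y)$ be the distribution that $Q_s(\cdot|y)$ induces on the cosets of $V$.

\begin{proposition}\label{prop:gain}
Suppose $\Rps>0$ and the supremum in \eqref{eq:rps} is attained at $s$. If
\begin{align}
\E\bigl[-\log\bar Q_s(X+V|Y)\bigr]>\E\bigl[\Ent(\bar Q_s(\cdot|Y))\bigr]\label{eq:criterion}
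\end{align}
for some subspace $V$, then $\Rnest>\Rps$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof gain}.
\end{proof}

Condition \eqref{eq:criterion} says that the metric is overconfident about the coset of $V$ that contains the input. Suppose $V$ has two cosets, and let $\xi=\pm1$ indicate the one containing $X$. Let $T^*=\E[\xi|Y]$, and let $T\in(-1,1)$ be the mean of $\xi$ under $\bar Q_s(\cdot|Y)$. Since $-\ln\frac{1+\xi T}{2}=-\xi\artanh T-\frac12\ln\frac{1-T^2}{4}$, condition \eqref{eq:criterion} becomes
\begin{align}
\E[(T-T^*)\artanh T]>0.\label{eq:criterion2}
\end{align}

\subsection{Converse}

The converse uses a reference input distribution $\tP$, the distribution $\tP_{NZ}$ that it induces, an order $\alpha\in(0,1)$ with $K=\alpha/(1-\alpha)$, and three constants in $[0,1]$.
\begin{itemize}
\item \emph{Dependence of the errors on the input:} Let $\theta$ be such that
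\begin{align}
P_{NZ|X=a}=(1-\theta)W+\theta W_a,\qquad a\in\X,\label{eq:theta}
\end{align}
for some distributions $W$ and $W_a$. If $P_{NZ|X=a}$ does not depend on $a$, we take $\theta=0$.
\item \emph{Spread of the input:} Let $\lambda$ be the maximum of $|\sum_a\tP(a)\chi(a)|$ over the non-trivial additive characters $\chi$ of $\X$, and set
\begin{align}
\etaX(\tP)=-\log_M\left(\lambda+\frac{1-\lambda}{M}\right).
\end{align}
This is one for uniform $\tP$ and positive whenever $\tP$ has full support.
\item \emph{Strength of the errors:} For a distribution $\nu$ on $\X$, let $\eta_\alpha(\nu)$ be the least $\eta\in[0,1]$ with
\begin{align}
\Ent_\alpha(\mu*\nu)\leq(1-\eta)\Ent_\alpha(\mu)+\eta\log M\quad\text{for all distributions $\mu$ on $\X$},\label{eq:eta}
\end{align}
and set
\begin{align}
\etaN(\tP,\alpha)=K\log_M\E_{\tP_Z}\Bigl[M^{\eta_\alpha(\tP_{N|Z}(\cdot|Z))/K}\Bigr].
\end{align}
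\end{itemize}

\begin{proposition}\label{prop:conv}
Let $\supp P_X\subseteq\supp\tP$ and $\tau:=\theta/(1-\alpha)\leq1$. With the expectation taken for $X\sim P_X$,
\begin{align}
\Csyn(P_X)\leq\E\left[\log\frac{\tP_{N|Z}(N|Z)}{\tP(X)}\right]+\Bigl[\etaN(\tP,\alpha)-(1-\tau)\etaX(\tP)\Bigr]^+\log M.\label{eq:conv}
\end{align}
In particular, if
\begin{align}
\etaN(P_X,\alpha)\leq(1-\tau)\etaX(P_X),\label{eq:condition}
\end{align}
then for every metric of the form \eqref{eq:factor},
\begin{align}
C(P_X,q)\leq\Csyn(P_X)=\Ent(X)-\Ent(N|Z).\label{eq:exact}
\end{align}
If $Z$ takes finitely many values, these statements also hold when the requirement $P_e\to0$ is relaxed to $\limsup P_e<1$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof conv}.
\end{proof}

Under \eqref{eq:condition}, Propositions~\ref{prop:ach} and~\ref{prop:conv} meet whenever $P_{N|Z}(\omega(y)-a|\zeta(y))$ is a nested posterior of $q$. For binary inputs, $1-\Ent(N|Z)$ corresponds to the asymmetric information, which was proposed in \cite{yoshida} as a predictor of FEC performance. The next lemma makes \eqref{eq:condition} easy to check.

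\begin{lemma}\label{lem:constants}
For $M=2$, we have $\etaX(\tP)=-\log\max_a\tP(a)$ and $\eta_\alpha(\nu)=\Ent_\alpha(\nu)$. For every $M$, we have $\eta_{1/2}(\nu)\leq4\sqrt{M(1-\nu(0))}$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:proof constants}.
\end{proof}

\section{Code Design: Examples}
\label{sec:design}

\subsection{Hamming Metric}
\label{sec:four}

Let $\X=\F_2^2$ and $Y=X+N$, where $N$ is independent of $X$, $P_N(00)=1-\epsilon$, $P_N(01)=P_N(10)=\epsilon/2$ and $0<\epsilon<1/2$. The decoder counts symbol agreements, so $q(a,y)=e$ for $a=y$ and $q(a,y)=1$ otherwise. By \cite[Section~6.3]{bocherer},
\begin{align}
\Rps=[\Ent(X)-h(\epsilon)-\epsilon\log3]^+.
\end{align}
Take $V_1=\{00,11\}$, $V_2=\X$, $s_2=\ln\frac{1-\epsilon}{\epsilon}$ and $s_1\to\infty$. The two factors of $Q(X|Y)$ tend to $1$ and $1-\epsilon$ if $N=00$, and to $1/2$ and $\epsilon$ otherwise. Thus
\begin{align}
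\Rnest\geq\Ent(X)-h(\epsilon)-\epsilon=\Ent(X)-\Ent(N).\label{eq:four}
\end{align}
For uniform input, this is the Shannon capacity of the channel.

\subsection{Bit-Metric Decoding}
\label{sec:bmd}

Consider ASK with points $x_1<\dotsb<x_M$ at spacing $2$, where $M=2^m\geq4$, and additive Gaussian noise of variance $\sigma^2$. The points carry Gray labels $B_1\dotsb B_m$, i.e., neighbors differ in one bit. Point $x_k$ has a fixed probability $p_k>0$. For the bit-metric $q(a,y)=\prod_jP_{B_j|Y}(a_j|y)$, the optimal exponent is $s=1$, and $\Rps$ is the BMD rate \cite[Section~5.2]{bocherer}, which is positive for small $\sigma$. We show that
\begin{align}
\Rnest>\Ent(X)-\sum_{j=1}^m\Ent(B_j|Y)\quad\text{for all sufficiently small }\sigma>0.\label{eq:bmd}
\end{align}

Let $i\neq j$ be the two bits in which the labels of $x_1$ and $x_3$ differ. We check \eqref{eq:criterion2} for $\xi=(-1)^{B_i+B_j}$, whose value at $x_k$ we call $\xi_k$. Here $T=T_iT_j$ with $T_i=\E[(-1)^{B_i}|Y]$. Let $\varphi$ be the noise density, $f_k(y)=p_k\varphi(y-x_k)$ and $f=\sum_kf_k$. For $\sigma\leq1$,
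\begin{align}
|\artanh T|\leq|\artanh T_i|\leq\tfrac12\max_{k,l}|\ln(f_k/f_l)|=O\bigl((1+|y|)/\sigma^2\bigr).\label{eq:tail}
\end{align}
The difference $T^*-T$ is the conditional covariance of $(-1)^{B_i}$ and $(-1)^{B_j}$. It equals $4f^{-2}\sum\xi_kf_kf_l$, where the sum runs over the pairs $k<l$ whose labels differ in both bit $i$ and bit $j$. All these pairs have $l-k\geq2$, and $(1,3)$ is among them. With $z=(x_k+x_l)/2$, the left-hand side of \eqref{eq:criterion2} is $4\sum I_{kl}$, where
\begin{align}
I_{kl}=-\xi_k\,p_kp_l\,e^{-(l-k)^2/\sigma^2}\int\frac{\varphi(y-z)^2}{f(y)}\artanh T\,\mathrm{d}y.
\end{align}
There are two cases.
\begin{itemize}
\item If $l-k=2$, then $z=x_{k+1}$ and $\xi_{k+1}=-\xi_k$, so
\begin{align}
I_{kl}=\frac{p_kp_l}{p_{k+1}}e^{-4/\sigma^2}\E\left[\left.\frac{f_{k+1}(Y)}{f(Y)}\,\xi_{k+1}\artanh T\,\right|X=x_{k+1}\right].
\end{align}
On $|Y-x_{k+1}|\leq1/2$, we have $f_{k+1}/f\to1$ and $T\to\xi_{k+1}$ uniformly as $\sigma\to0$. The complement contributes $o(1)$ by \eqref{eq:tail}. The expectation therefore tends to $+\infty$.
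\item If $l-k\geq3$, then $z$ is a signal point or the midpoint of two neighbors. Bounding $f$ by one term, or by the geometric mean of two terms, gives $f(y)\geq(\min_kp_k)e^{-1/(2\sigma^2)}\varphi(y-z)$. By \eqref{eq:tail}, $|I_{kl}|=O(\sigma^{-2}e^{-8.5/\sigma^2})$.
\end{itemize}
The first case dominates, and \eqref{eq:bmd} follows from Proposition~\ref{prop:gain}.

\subsubsection*{Discussion}
The BMD rate is thus not the limit of binary linear codes under the standard bit-metric, even for uniform input. We claim only that the gain is positive. It cannot exceed the gap between the BMD rate and $\MI(X;Y)$, which is small for Gray labels at high SNR.

\subsection{Clipped Log-Likelihood Ratios}

Consider any binary-input channel and input distribution, and let $\Lambda=\ln[P_{X|Y}(0|Y)/P_{X|Y}(1|Y)]$. Suppose the decoder saturates this value at $c>0$:
\begin{align}
\ln\frac{q(0,Y)}{q(1,Y)}=\psi:=\max\{-c,\min\{\Lambda,c\}\}.
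\end{align}
Assume that $\Pr(0<|\Lambda|<c)>0$, $\Pr(|\Lambda|>c)>0$ and $\Rps>0$. We show that $C(P_X,q)>\Rps$.

Let $T^*=\tanh(\Lambda/2)$ and $T=\tanh(s\psi/2)$, which have the same sign. In nats, the uncertainty of $Q_s$ has derivative $\frac12\E[(T-T^*)\psi]$ in $s$. This derivative is increasing, negative at $s=1$, and positive for large $s$. The optimal exponent therefore satisfies
\begin{align}
s>1,\qquad\E[(T-T^*)\artanh T]=0.\label{eq:stationary}
\end{align}
For $0<t<1$, the function $z\mapsto\artanh(t\tanh z)$ is strictly concave on $[0,\infty)$. Hence $\phi_t(v)=\artanh(tv)/\artanh v$ is strictly decreasing on $(0,1)$; we set $\phi_t(0)=t$. With $v_c=\tanh(sc/2)$, equation \eqref{eq:stationary} gives
\begin{align}
J(t):=\E[(T-T^*)\artanh(tT)]=\E\bigl[(T-T^*)\artanh(T)\,\bigl(\phi_t(|T|)-\phi_t(v_c)\bigr)\bigr]>0.
\end{align}
Indeed, the last integrand is positive on $0<|\Lambda|<c$, where $|T^*|<|T|<v_c$, and zero elsewhere.

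Now take two channel uses with independent inputs, and $V=\{00,11\}$. The optimal $s$ is unchanged. Writing $T_1T_2-T_1^*T_2^*=(T_1-T_1^*)T_2+T_1^*(T_2-T_2^*)$, we find
\begin{align}
\E[(T_1T_2-T_1^*T_2^*)\artanh(T_1T_2)]=\E\bigl[(|T|+|T^*|)J(|T|)\bigr]>0,
\end{align}
so Proposition~\ref{prop:gain} applies to the pair.

\subsubsection*{Discussion}
For a symmetric channel with uniform input, $\Rps$ equals the LM rate \cite{monograph}, because the dual LM objective is concave and symmetric in its input weight function. On the binary-input Gaussian channel, linear codes therefore exceed the uniform-input LM rate at every SNR and every clipping level. The use of two-letter superposition to exceed the LM rate of a binary-input channel is due to \cite{counter}, where it is shown numerically for one channel with non-linear codes.

\section{Capacity: Examples}
\label{sec:capacity}

\subsection{Hard-Decision Decoding}
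\label{sec:hd}

Let $Z$ be constant, and suppose $\Pr(\omega(Y)\neq a|X=a)\leq\bar\epsilon\leq1/2$ for all $a$. Then \eqref{eq:theta} holds with $\theta=\bar\epsilon$ and $W$ the point mass at zero. Proposition~\ref{prop:conv} and Lemma~\ref{lem:constants} with $\alpha=1/2$ give
\begin{align}
\Csyn(P_X)=\Ent(X)-\Ent(N)\qquad\text{if}\quad4\sqrt{M\bar\epsilon}\leq(1-2\bar\epsilon)\etaX(P_X).\label{eq:hd}
\end{align}
For each $P_X$ of full support, this covers all channels with small enough $\bar\epsilon$, symmetric or not. For example, \eqref{eq:four} is the capacity $C(P_X,q)$ in Section~\ref{sec:four} for every such $P_X$ and small enough $\epsilon$.

For binary inputs, the range is much larger. Let $p=P_X(1)$, let $\epsilon_a=\Pr(\omega(Y)\neq a|X=a)<1/2$, and let $\epsilon=(1-p)\epsilon_0+p\epsilon_1$. We can take $\theta=|\epsilon_0-\epsilon_1|$, and for $\alpha=1/2$ condition \eqref{eq:condition} reads
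\begin{align}
\log\Bigl(1+2\sqrt{\epsilon(1-\epsilon)}\Bigr)\leq(1-2\theta)\log\frac{1}{\max\{p,1-p\}}.\label{eq:binary condition}
\end{align}
The Hamming metric achieves $h(p)-h(\epsilon)$ by \eqref{eq:ach}. Under \eqref{eq:binary condition}, its capacity is therefore
\begin{align}
C(P_X,q)=F(p):=h(p)-h\bigl((1-p)\epsilon_0+p\epsilon_1\bigr).\label{eq:binary hd}
\end{align}

Suppose now $\epsilon_0,\epsilon_1\leq0.05$. Then \eqref{eq:binary condition} holds for $1/3\leq p\leq2/3$, since its left-hand side is below $0.523$ and its right-hand side is above $0.526$. On this interval, $\epsilon\geq\theta/3$, so $F'(p)$ differs from $\log\frac{1-p}{p}$ by at most $\theta\log(3/\theta)<1$ (and not at all if $\theta=0$). Hence $F'(\tilde p)=0$ for some $\tilde p\in(1/3,2/3)$. For $\tP(1)=\tilde p$, the right-hand side of \eqref{eq:conv} is the tangent of $F$ at $\tilde p$, which is constant. Maximizing over all input distributions, we obtain
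\begin{align}
\max_{P_X}C(P_X,q)=\max_{P_X}\Csyn(P_X)=\max_{0\leq p\leq1}F(p).
\end{align}

\subsubsection*{Discussion}
Under \eqref{eq:binary condition}, no linear code, coset, shaping set or syndrome decoder improves on the hard-decision rate of \cite{bocherer}, and the converse is strong. Shannon's converse gives only $\MI(X;\omega(Y))$, which exceeds $\Ent(X)-\Ent(N)$ by $\MI(N;\omega(Y))$.

\subsection{Binary Hard-Decision Decoding}

Return to the ASK setting of Section~\ref{sec:bmd}. Let $\omega(y)$ be the label of the nearest point, and let the decoder minimize the Hamming distance in bits. Write $\epsilon_j$ for the error probability of bit-level $j$ and $\epsilon$ for the average of the $\epsilon_j$. For small $\sigma$, the rate of \cite[Section~6.4]{bocherer} is $\Rps=\Ent(X)-mh(\epsilon)$. We show that, as $\sigma\to0$,
\begin{align}
C(P_X,q)=\Ent(X)-\sum_{j=1}^mh(\epsilon_j)+O(\epsilon^2).\label{eq:ask hd}
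\end{align}

The lower bound, without error term, is \eqref{eq:product} with $s_j=\ln\frac{1-\epsilon_j}{\epsilon_j}$. For small $\sigma$, \eqref{eq:hd} gives the upper bound $\Ent(X)-\Ent(N)$. The two differ by $\Div(P_N\Vert\Pi)$, where $\Pi$ is the product of the bit marginals of $P_N$.

Every bit changes between some two neighbors, so $\epsilon_j/(m\epsilon)$ has a limit $w_j>0$. An error in two or more bits needs noise of magnitude at least $3$, which has probability $O(\epsilon^3)$. We bound the terms of the divergence from above. The zero pattern contributes $O(\epsilon^3)$, since $P_N(0)=1-m\epsilon+O(\epsilon^3)$ and $\Pi(0)\geq1-m\epsilon$. A pattern of weight one has $P_N/\Pi\leq1+O(\epsilon)$ and contributes $O(\epsilon^2)$. The other patterns contribute $O(\epsilon^3\log(1/\epsilon))$. This proves \eqref{eq:ask hd}.

In comparison, $C(P_X,q)-\Rps=m\epsilon\sum_jw_j\log(mw_j)+o(\epsilon)$. Unless all $w_j$ are equal, $\Rps$ thus misses the capacity by order $\epsilon$, while $\Rnest$ is within $O(\epsilon^2)$.

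\subsection{Likelihood Decoding}

Consider a binary-input output-symmetric channel with Shannon capacity $1-u$, where $0<u<1$. The decoder uses the likelihood $q(a,y)=p_{Y|X}(y|a)$, so it is not told about the shaping. Let $p=P_X(1)\in(0,1/2]$ and $p^*=1-2^{-u}$. We show that
\begin{align}
C(P_X,q)=\begin{cases}
p\log\dfrac{1}{2^u-1},&p\leq p^*,\\[1ex]
h(p)-u,&p\geq p^*.
\end{cases}\label{eq:bios}
\end{align}

Let $\omega$ be the maximum likelihood decision, with ties resolved by a fair coin appended to the output, and let $Z$ be the magnitude of the log-likelihood ratio. By symmetry, $(N,Z)$ is independent of $X$, $Q_1(X|Y)=P_{N|Z}(N|Z)$ and $\Ent(N|Z)=u$. In particular, $\theta=0$ and $\Rps=[h(p)-u]^+$.

For $p<p^*$, apply \eqref{eq:rnest} with weight $p/p^*$ on the distribution with parameter $p^*$ and the remaining weight on the point mass at zero. Since $h(p^*)-u=p^*\log\frac{1-p^*}{p^*}$, this achieves \eqref{eq:bios}.

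For the converse, take $\tP(1)=\tilde p=\max\{p,p^*\}$. By Lemma~\ref{lem:constants}, $\etaX(\tP)\geq u$, and $\etaN(\tP,\alpha)=\E[\Ent_\alpha(P_{N|Z}(\cdot|Z))]+O(1/K)\to u$ as $\alpha\to1$. So \eqref{eq:conv} yields the bound $-p\log\tilde p-(1-p)\log(1-\tilde p)-u$, which equals \eqref{eq:bios}.

\subsubsection*{Discussion}
Here $\Rps$ is optimal if and only if $p\geq p^*$. For $u=1/2$ and $p=0.11$, we have $\Rps=0$ and $C(P_X,q)\approx0.140$. In this symmetric case, the upper bound can also be derived from the weight distribution bound of \cite{hss} and the comparison of symmetric and erasure channels in the more capable order \cite{nair}. That route needs errors independent of the input, which Proposition~\ref{prop:conv} does not.

\section{Proofs}
\label{sec:proofs}

\subsection{Achievable Transmission Rate}
\label{sec:proof ach}

A code with one word achieves rate zero, so assume $R(P_X,Q)>0$. The numbers
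\begin{align}
u_\ell=s_\ell\E\left[\log\frac{q_\ell(X,Y)}{q_{\ell-1}(X,Y)}\right]\geq0
\end{align}
sum to the uncertainty of $Q$ and are therefore finite. Fix $\delta>0$ and let $k_\ell=\lceil n(u_\ell+\delta)/\log|\F|\rceil$. Independently for each $\ell$, draw $H_\ell\colon V_L^n\to\F^{k_\ell}$ uniformly among the linear maps that vanish on $V_{\ell-1}^n$. Then $\Pr(H_\ell c=0)=|\F|^{-k_\ell}$ for $c\in V_L^n\setminus V_{\ell-1}^n$. Set
\begin{align}
\cC_0=\{c\in V_L^n\colon H_1c=0,\dotsc,H_Lc=0\},\qquad\beta_\ell=\prod_{j=1}^\ell|\F|^{-k_j/s_j}.
\end{align}

\emph{Decoding.} Fix an input word $x$ and an output word $y$ with $q^n(x,y)>0$, and decode in $x+\cC_0$. Write $q_j^n$ for the $n$-fold product of $q_j$. For $c\in V_L^n$ and $0\leq j\leq L$, define
\begin{align}
G_j(c)=\max\{q^n(x+c',y)\colon c'\in c+V_j^n,\ H_1c'=0,\dotsc,H_jc'=0\},
\end{align}
where the maximum of the empty set is zero. We claim that
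\begin{align}
\E[G_j(c)^s]\leq\bigl(\beta_j\,q_j^n(x+c,y)\bigr)^s\qquad\text{for }c\notin V_j^n,\ 0<s\leq s_j.\label{eq:claim}
\end{align}
For $j=0$, this is an identity for every $s>0$. For $j\geq1$, the map $H_j$ is constant on each coset of $V_{j-1}^n$, so
\begin{align}
G_j(c)^{s_j}\leq\sum_{b\in(V_j/V_{j-1})^n}\mathbf{1}\{H_j(c+b)=0\}\,G_{j-1}(c+b)^{s_j}.\label{eq:union}
\end{align}
No $c+b$ lies in $V_{j-1}^n$, and $H_j$ is independent of $G_{j-1}$. Because the exponents are non-increasing, the induction hypothesis applies with $s=s_j$. Hence
\begin{align}
\E[G_j(c)^{s_j}]\leq|\F|^{-k_j}\beta_{j-1}^{s_j}\sum_bq_{j-1}^n(x+c+b,y)^{s_j}=\bigl(\beta_j\,q_j^n(x+c,y)\bigr)^{s_j},\label{eq:step}
\end{align}
where the sum factors over the $n$ positions and we used \eqref{eq:recursion}. Jensen's inequality extends this to $s<s_j$, which proves \eqref{eq:claim}.

Each competitor $x+c$ has $c\in V_\ell^n\setminus V_{\ell-1}^n$ for one $\ell$. Let $G_\ell^*$ be the largest metric among these competitors. It satisfies \eqref{eq:union} with $j=\ell$, $c=0$ and the zero coset left out of the sum. As in \eqref{eq:step}, $\E[(G^*_\ell)^{s_\ell}]\leq(\beta_\ell q_\ell^n(x,y))^{s_\ell}$. By Markov's inequality, the probability that some competitor scores at least $q^n(x,y)$ is at most
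\begin{align}
\min\left\{1,\ \sum_{\ell=1}^L\left(\beta_\ell\frac{q_\ell^n(x,y)}{q^n(x,y)}\right)^{s_\ell}\right\}.\label{eq:error}
\end{align}

Choose types $P_n\to P_X$ supported on $\supp P_X$, with type classes $\cT_n$. Let $x\in\cT_n$ be sent. The law of large numbers, applied to the positions of each input letter, gives
\begin{align}
\frac1n\log\frac{q_\ell^n(x,Y^n)}{q^n(x,Y^n)}\to\sum_{j\leq\ell}\frac{u_j}{s_j}\ \text{ in probability},\qquad\text{while}\quad\frac1n\log\beta_\ell\leq-\sum_{j\leq\ell}\frac{u_j+\delta}{s_j}.
\end{align}
So the mean $\gamma_n$ of \eqref{eq:error} over the channel output tends to zero. It is the same for all $x\in\cT_n$.

\emph{Encoding.} Draw $X^n$ uniformly from $\cT_n$, independently of $\cC_0$, and set $\cC=X^n+\cC_0$ and $\cS=\cC\cap\cT_n$. Given $\cC$, the word $X^n$ is uniform on $\cS$. The error probability of this random scheme thus has mean at most $\gamma_n$, and it exceeds $3\gamma_n$ with probability at most $1/3$.

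By admissibility, $\cT_n$ lies in one coset of $V_L^n$. It therefore meets at most $J=|\F|^{k_1+\dotsb+k_L}$ cosets of $\cC_0$, and $|\cS|<|\cT_n|/(2J)$ has probability at most $1/2$. Some scheme avoids both events. It has $P_e\leq3\gamma_n$ and rate at least $\Ent(X)-\sum_\ell u_\ell-L\delta-o(1)$. Letting $\delta\to0$ proves \eqref{eq:ach}.

\emph{Mixtures.} Split the block into parts of lengths $w_tn+O(1)$, and use a scheme for $(P_t,Q^{(t)})$ on part $t$. The product of the codes is a coset of a linear code, and the words in the product of the shaping sets have a type that tends to $P_X$. The transmitted word has positive metric almost surely, so maximizing $q^n$ over the product amounts to decoding each part separately. The union bound gives \eqref{eq:rnest}.\qed

\subsection{Criterion for a Strict Gain}
\label{sec:proof gain}

Take $V_1=V$, $V_2=\X$, $s_1=s$ and $s_2=\rho s$ with $1/2\leq\rho\leq1$. Then $q_1(a,y)^s$ is proportional to $\bar Q_s(a+V|y)$, and \eqref{eq:nested} becomes
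\begin{align}
Q(a|y)=Q_s(a|y)\,\frac{\bar Q_s(a+V|y)^{\rho-1}}{\sum_{v\in\X/V}\bar Q_s(v|y)^\rho}.
\end{align}
The uncertainty of $Q$ minus that of $Q_s$ equals
\begin{align}
(\rho-1)\E[-\log\bar Q_s(X+V|Y)]+\E\Bigl[\log\sum_v\bar Q_s(v|Y)^\rho\Bigr].\label{eq:difference}
\end{align}
The first expectation is finite because $\Rps>0$. The integrand of the second has a uniformly bounded derivative in $\rho\in[1/2,1]$, so we may differentiate under the expectation. At $\rho=1$, expression \eqref{eq:difference} is zero, and its left derivative is the left-hand side minus the right-hand side of \eqref{eq:criterion}. It is therefore negative for $\rho$ slightly below one.\qed

\subsection{Comparison with Erasures}

Fix a linear code $\cC_0$. For $t_1,\dotsc,t_n\in[0,1]$, let the set $A$ contain each $i$ independently with probability $t_i$, and define
\begin{align}
r(t_1,\dotsc,t_n)=\E\bigl[\log|\pi(\X^A)|\bigr].
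\end{align}
We abbreviate $r(t)=r(t,\dotsc,t)$, and $r(t\mathbf 1_B)$ denotes the value for $t_i=t$ on $B$ and $t_i=0$ elsewhere. Adding an index to $A$ multiplies $|\pi(\X^A)|$ by a factor between $1$ and $M$. So $r$ is affine in each argument, with slope in $[0,\log M]$. The following lemmas use the coordinate-wise induction of \cite{sam20}; for binary codes, Lemma~\ref{lem:input} is essentially the weight enumerator bound of \cite{sam20,hss}.

\begin{lemma}\label{lem:moment}
Let $\eta_1,\dotsc,\eta_n$ be independent random variables in $[0,1]$, let $\gamma\neq0$, and define $\bar\eta_i$ by $M^{\gamma\bar\eta_i}=\E[M^{\gamma\eta_i}]$. Then $\E[2^{\gamma r(\eta_1,\dotsc,\eta_n)}]\leq2^{\gamma r(\bar\eta_1,\dotsc,\bar\eta_n)}$.
\end{lemma}
\begin{proof}
With the other arguments fixed, $r=r_0+b\,\eta_i\log M$ for some $b\in[0,1]$. By Jensen's inequality, $\E[M^{\gamma b\eta_i}]\leq M^{\gamma b\bar\eta_i}$. Replace the arguments one at a time.
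\end{proof}

\begin{lemma}\label{lem:input}
Let $\tilde X^n\sim\tP^n$. For every index set $B$ and every syndrome $v$,
\begin{align}
\Pr(\pi\tilde X_B=v)\leq2^{-r(\etaX(\tP)\mathbf 1_B)}.
\end{align}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the group of characters $\chi=(\chi_1,\dotsc,\chi_n)$ of $\X^n$ that are trivial on $\cC_0$. Fourier inversion on $\X^n/\cC_0$ gives
\begin{align}
\Pr(\pi\tilde X_B=v)\leq\frac1{|\Gamma|}\sum_{\chi\in\Gamma}\prod_{i\in B}\bigl|\E[\chi_i(\tilde X_i)]\bigr|\leq\frac1{|\Gamma|}\sum_{\chi\in\Gamma}\lambda^{|\{i\in B\colon\chi_i\neq1\}|}.
\end{align}
Let $A$ contain each $i\in B$ independently with probability $1-\lambda$, and let $U^n$ be uniform on $\X^n$. By Fourier inversion again, the right-hand side equals $\Pr(\pi U_A=0)=\E[1/|\pi(\X^A)|]$. Now apply Lemma~\ref{lem:moment} with $\gamma=-1$ and $\eta_i=\mathbf 1\{i\in A\}$.
\end{proof}

\begin{lemma}\label{lem:noise}
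Let $(N^n,Z^n)$ have any distribution with $\Delta=\Div(P_{N^nZ^n}\Vert\tP_{NZ}^n)<\infty$. Then
\begin{align}
\Ent(\pi N^n|Z^n)\leq r\bigl(\etaN(\tP,\alpha)\bigr)+K\Delta.
\end{align}
\end{lemma}
\begin{proof}
We first show that a word $\tilde N^n$ with independent entries $\tilde N_i\sim\nu_i$ satisfies
\begin{align}
\Ent_\alpha(\pi\tilde N^n)\leq r\bigl(\eta_\alpha(\nu_1),\dotsc,\eta_\alpha(\nu_n)\bigr).\label{eq:renyi}
\end{align}
Let $\eta=\eta_\alpha(\nu_i)$, let $U^n$ be uniform on $\X^n$, and let $S$ be any random word independent of $\tilde N_i$ and $U_i$. Let $p(w)$ be the probability that the entries of $S$ other than the $i$th equal $w$, and let $\mu_w$ be the conditional distribution of the $i$th entry. By \eqref{eq:eta} and H\"older's inequality,
\begin{align}
2^{(1-\alpha)\Ent_\alpha(S+\tilde N_{\{i\}})}
&=\sum_wp(w)^\alpha\,2^{(1-\alpha)\Ent_\alpha(\mu_w*\nu_i)}\nonumber\\
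&\leq\Bigl(\sum_wp(w)^\alpha2^{(1-\alpha)\Ent_\alpha(\mu_w)}\Bigr)^{1-\eta}\Bigl(\sum_wp(w)^\alpha M^{1-\alpha}\Bigr)^{\eta}.
\end{align}
That is, $\Ent_\alpha(S+\tilde N_{\{i\}})\leq(1-\eta)\Ent_\alpha(S)+\eta\Ent_\alpha(S+U_{\{i\}})$.

Let $S_0$ be uniform on $\cC_0$ and independent of everything else. Applying the last inequality for $i=1,\dotsc,n$ bounds $\Ent_\alpha(S_0+\tilde N^n)$ by the average of $\Ent_\alpha(S_0+U_A)$ over fixed sets $A$, weighted with inclusion probabilities $\eta_\alpha(\nu_i)$. For any word $E$ independent of $S_0$, we have $\Ent_\alpha(S_0+E)=\log|\cC_0|+\Ent_\alpha(\pi E)$. Since $\pi U_A$ is uniform on $\pi(\X^A)$, inequality \eqref{eq:renyi} follows.

Now put $\eta(z)=\eta_\alpha(\tP_{N|Z}(\cdot|z))$ and $f(z^n)=r(\eta(z_1),\dotsc,\eta(z_n))$. For each $z^n$, apply \eqref{eq:var1} to the actual and the reference conditional distribution of $\pi N^n$. By \eqref{eq:renyi} and data processing,
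\begin{align}
\Ent(\pi N^n|Z^n)\leq\E[f(Z^n)]+K\Div\bigl(P_{N^n|Z^n}\Vert\tP^n_{N|Z}\,\big|\,P_{Z^n}\bigr).
\end{align}
By \eqref{eq:var2} and Lemma~\ref{lem:moment} with $\gamma=1/K$, we have $\E[f(Z^n)]\leq r(\etaN(\tP,\alpha))+K\Div(P_{Z^n}\Vert\tP_Z^n)$. The two divergences sum to $\Delta$.
\end{proof}

\subsection{Converse}
\label{sec:proof conv}

Let $X^n$ be uniform on $\cS\subseteq\cC\cap\cT^n_{\delta_n}(P_X)$, and let $(N^n,Z^n)$ be the resulting errors and reliabilities. Abbreviate $\etaX=\etaX(\tP)$ and $\etaN=\etaN(\tP,\alpha)$, and let $\Delta$ be as in Lemma~\ref{lem:noise}. With $\tilde X^n\sim\tP^n$, define
\begin{align}
D_A=\Div(P_{X_A}\Vert P_{\tilde X_A}),\qquad d(t)=\E_{A\sim t}[D_A].
\end{align}
All divergences are finite by the support assumption. The rate is determined by $d(1)$, because
\begin{align}
\log|\cS|=\sum_{i=1}^n\E[-\log\tP(X_i)]-d(1).\label{eq:rate}
\end{align}
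We split $d(1)$ at $\tau$. The first part controls how far the shaping moves the errors away from the reference, and the second part controls the entropy of the syndrome.

\emph{First part.} By \eqref{eq:theta}, we can generate $(N^n,Z^n)$ from $(A,X_A)$, where $A\sim\theta$ is independent of $X^n$. Data processing gives $\Delta\leq d(\theta)$. Differentiating the multi-affine extension of $A\mapsto D_A$ twice gives
\begin{align}
d''(t)=\sum_{i\neq j}\E_{A\sim t}\bigl[\MI(X_i;X_j|X_{A\setminus\{i,j\}})\bigr]\geq0.
\end{align}
So $d$ is convex with $d(0)=0$, and $d(\theta)=d((1-\alpha)\tau)\leq(1-\alpha)d(\tau)$. Since $1+K=1/(1-\alpha)$,
\begin{align}
d(\tau)\geq(1+K)\Delta.\label{eq:first}
\end{align}

\emph{Second part.} Fix $A$ and let $B$ be its complement. By the chain rule, $d(1)-D_A$ is the average divergence of $P_{X_B|X_A}$ from $P_{\tilde X_B}$. Because $\pi X^n$ is constant, $X_A$ determines $\pi X_B$. A distribution supported on a set of reference probability $p$ has divergence at least $-\log p$, so Lemma~\ref{lem:input} gives $d(1)-D_A\geq r(\etaX\mathbf 1_B)$. We average over $A\sim\tau$ and use that $r$ is multi-affine with slopes in $[0,\log M]$:
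\begin{align}
d(1)-d(\tau)\geq r\bigl((1-\tau)\etaX\bigr)\geq r(\etaN)-n\Phi,\qquad\Phi:=[\etaN-(1-\tau)\etaX]^+\log M.\label{eq:second}
\end{align}

\emph{Combination.} Adding \eqref{eq:first} and \eqref{eq:second} and using Lemma~\ref{lem:noise}, we get
\begin{align}
d(1)+n\Phi&\geq\Delta+\Ent(\pi N^n|Z^n)\nonumber\\
&=\Delta+\Ent(N^n|Z^n)-\Ent(N^n|\pi N^n,Z^n)\nonumber\\
&\geq\sum_{i=1}^n\E[-\log\tP_{N|Z}(N_i|Z_i)]-\Ent(N^n|\pi N^n,Z^n).
\end{align}
The last step holds because $\Delta$ is at least the conditional divergence of $N^n$ given $Z^n$. With \eqref{eq:rate},
\begin{align}
\log|\cS|\leq\sum_{i=1}^n\E\left[\log\frac{\tP_{N|Z}(N_i|Z_i)}{\tP(X_i)}\right]+n\Phi+\Ent(N^n|\pi N^n,Z^n).\label{eq:finite}
\end{align}
By Fano's inequality, the last term is at most $1+nP_e\log M$ for every syndrome decoder. The sum, divided by $n$, is a linear function of the average type of $X^n$, which tends to $P_X$. This proves \eqref{eq:conv}.

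Under \eqref{eq:condition}, the choice $\tP=P_X$ gives $\Csyn(P_X)\leq\Ent(X)-\Ent(N|Z)$. The metric $P_{N|Z}(\omega(y)-a|\zeta(y))$ has the form \eqref{eq:factor} and uncertainty $\Ent(N|Z)$, so Proposition~\ref{prop:ach} gives equality. This proves \eqref{eq:exact}.

\emph{Strong converse.} We use the blowing-up method of \cite{agk}. Let $Z$ take finitely many values, and let $P_e\leq1-2\gamma$ for a fixed $\gamma>0$. Fix the randomness of the decoder without increasing $P_e$, and let $\mathcal G$ be the set of pairs $(e^n,z^n)$ for which it maps $(\pi e^n,z^n)$ to $e^n$. At least a fraction $\gamma$ of the words in $\cS$ lead into $\mathcal G$ with probability at least $\gamma$. Keep only these words, which changes the rate by $O(1/n)$.

Given a kept word, the pairs $(N_i,Z_i)$ are independent. The Hamming distance from $(N^n,Z^n)$ to $\mathcal G$ changes by at most one when one pair changes. By McDiarmid's inequality \cite{mcdiarmid}, it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/n}$. It is zero with probability at least $\gamma$, so its mean is $O(\sqrt n)$, and it is at most $n^{2/3}$ with probability $1-o(1)$, uniformly over the kept words.

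In that event, there are a word $w^n$ of weight at most $n^{2/3}$ and a sequence $z^n$ within distance $n^{2/3}$ of $Z^n$ such that the decoder maps $(\pi N^n-\pi w^n,z^n)$ to $N^n-w^n$. Thus $N^n$ lies in a list of size $2^{o(n)}$ determined by $(\pi N^n,Z^n)$. The last term of \eqref{eq:finite} is again $o(n)$, which completes the proof.\qed

\subsection{Evaluation of the Constants}
\label{sec:proof constants}

\emph{Binary alphabet.} Here $\lambda=|\tP(0)-\tP(1)|$, so $\lambda+(1-\lambda)/2=\max_a\tP(a)$. A distribution $\mu$ with bias $\beta=|\mu(0)-\mu(1)|$ has
\begin{align}
1-\Ent_\alpha(\mu)=G(\beta):=-\frac{1}{1-\alpha}\log\frac{(1+\beta)^\alpha+(1-\beta)^\alpha}{2}.
\end{align}
The argument of the logarithm is $1+\sum_{k\geq1}\binom{\alpha}{2k}\beta^{2k}$, and all these binomial coefficients are negative. Hence $G(\beta)=\sum_kc_k\beta^{2k}$ with $c_k\geq0$ and $\sum_kc_k=G(1)=1$. Chebyshev's sum inequality gives $G(\beta\beta')\geq G(\beta)G(\beta')$ for $\beta,\beta'\in[0,1]$. Biases multiply under convolution, so this is \eqref{eq:eta} with $\eta=\Ent_\alpha(\nu)$. A point mass $\mu$ shows that no smaller $\eta$ works.

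\emph{General alphabet.} Let $\epsilon=1-\nu(0)$. Consider the Euclidean unit vectors $g=\sqrt\mu$, $g'=\sqrt{\mu*\nu}$ and $v=M^{-1/2}(1,\dotsc,1)$, and put $c=\langle g,v\rangle\geq M^{-1/2}$ and $c'=\langle g',v\rangle$. Since $\Ent_{1/2}(\mu)=\log M+2\log c$, inequality \eqref{eq:eta} with $\alpha=1/2$ reads $\ln(c'/c)\leq\eta\ln(1/c)$.

Every translate of $g$ has distance $\sqrt{1-c^2}$ from $cv$. By convexity of the squared Hellinger distance,
\begin{align}
\Vert g'-g\Vert^2\leq\sum_a\nu(a)\Vert g(\cdot-a)-g\Vert^2\leq4\epsilon(1-c^2).
\end{align}
The vector $v-cg$ is orthogonal to $g$ and has length $\sqrt{1-c^2}$, so
\begin{align}
c'=c\langle g',g\rangle+\langle g'-g,v-cg\rangle\leq c+2\sqrt\epsilon\,(1-c^2).
\end{align}
With $1-c^2\leq2\ln(1/c)$ and $1/c\leq\sqrt M$, we conclude that $\ln(c'/c)\leq4\sqrt{M\epsilon}\,\ln(1/c)$.\qed

\end{document}
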